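# A Short Proof of the Variance and Corrected Bias Expansions for the Boundary Fuzzy Set Regression Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main result of Fajardo's paper on the boundary fuzzy set regression estimator gives its bias and variance at the point $x=cb_n$, where $0<c\le1$ is fixed, $b_n\to0$ and $nb_n\to\infty$. We derive both quantities from one observation: once it is known which data were selected, the estimator is an ordinary sample mean. We assume that, near $0$, the design density is positive and $C^1$, the regression function is $C^2$, and the conditional second moment is continuous. These hypotheses are weaker than the original ones. The variance formula is proved as published. The published bias formula is false, as we show by counterexamples, and we prove its corrected form with the same remainder $o(b_n^2)$.

**Key words and phrases:** fuzzy set regression estimator, boundary estimation, random sample size.

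**MSC (2010):** Primary 62G08; Secondary 62G20.

## 1 Introduction

Consider the estimation of $r(t)=\mathbb E[Y\mid X=t]$ from an independent sample $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, with $Y$ integrable. The fuzzy set method keeps or discards each observation at random, with a probability that depends on its distance to the point of estimation, and averages the responses that were kept. We study the mean and variance of this average near the endpoint $0$.

The method goes back to the density estimator of Falk and Liese [6], and was carried over to regression in [5] and [2]. A boundary version was proposed for densities in [4] and for regression by Fajardo [3]. The main result of [3], its Lemma 1, consists of a bias formula and a variance formula. The argument for the bias expands a random ratio, estimates two remainders and divides two Taylor expansions. For the variance, the reader is asked to adapt the proof in [2].

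The closest work outside this line is that of Gjorgjevski [7], continued with Keriven, Barthelmé and De Castro [8]. Their graphical Nadaraya–Watson estimator is the same randomly thinned average. In [7] its mean is computed exactly, and its mean square fluctuation is bounded by a constant over the expected number of selected points. The tools are a sequence of decoupling lemmas and Bernstein's inequality. For the additive noise model treated there, the two identities (3) below appear in [7] in an equivalent form.

We instead condition on the selection indicators. Both identities then follow at once, and a two-sided bound on a binomial reciprocal gives the exact constant in the variance. No ratio expansion, decoupling, concentration inequality or variational problem is needed.

The tools are classical. Conditioning on a binomial sample size, and comparing its reciprocal with inverse factorials, go back at least to Stephan [11]. A similar conditioning is standard for partitioning estimates [9, Chapter 4]. Integrating a generating function to obtain negative moments is the device of Chao and Strawderman [1], and much finer expansions of these moments are known [10]. Our contribution is the short, complete proof and the correction that it reveals.

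The correction is needed because **the bias formula of [3] is false as printed**. Three changes repair it:

1. The centring must be $r(x)$, not $r(0)$.
2. The second moment of the thinning function must be taken over its whole support.
3. A term accounting for an empty selection must be included. It is negligible when $nb_n/\log n\to\infty$.

With these changes, we prove the result for every bandwidth sequence allowed in [3]. The variance formula needs no change. The formulas of [3] for the optimal bandwidth and mean squared error also hold, provided that the second change is made and the leading bias and variance constants are nonzero.

Section 2 contains the definitions and the whole proof. Section 3 examines the printed bias formula, and Section 4 gives some closing comments.

## 2 The fuzzy set regression estimator near the boundary

### 2.1 The estimator and its exact moments

Fix $c\in(0,1]$, and write $b=b_n$ and $x=cb$. Let $\varphi:\mathbb R\to[0,1]$ be an even Borel function that vanishes outside $[-c,c]$ and has positive integral. Put

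$$\kappa=\int\varphi(u)\,du,\qquad \psi=\frac{\varphi}{\kappa},\qquad \nu=\int u^2\psi(u)\,du .$$

**Definition 1.** Let $(X_i,Y_i,V_i)$, $1\le i\le n$, be independent copies of $(X,Y,V)$, where $V$ is uniform on $[0,1]$ and independent of $(X,Y)$. Set

$$U_i=\mathbb 1\Big\{V_i\le\varphi\Big(\frac{X_i-x}{b}\Big)\Big\},\qquad \tau=\sum_{i=1}^nU_i,\qquad T=\begin{cases}1/\tau,&\tau>0,\\ 0,&\tau=0.\end{cases}$$

The estimator of $r(x)$ is

$$\tilde r_n(x)=T\sum_{i=1}^nU_iY_i. \tag{1}$$

The boundary estimator of [3, Definition 4] is the special case

$$\varphi_c(u)=\max\Big\{0,\,1-\Big(\frac{16u}{15c}\Big)^2\Big\},\qquad\text{for which}\quad \kappa=\frac{5c}{4},\quad \nu=\frac{45c^2}{256}. \tag{2}$$

Let $U$ be the indicator built in the same way from $(X,V)$. The following quantities depend on $n$:

$$\alpha=\mathbb P(U=1),\qquad \lambda=n\alpha=\mathbb E[\tau],\qquad q=(1-\alpha)^n=\mathbb P(\tau=0),$$

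$$\mu=\mathbb E[Y\mid U=1],\qquad s^2=\operatorname{Var}[Y\mid U=1].$$

**Lemma 1.** *If $\alpha>0$ and $\mathbb E[Y^2\mid U=1]<\infty$, then*

$$\mathbb E[\tilde r_n(x)]=(1-q)\mu,\qquad \operatorname{Var}[\tilde r_n(x)]=s^2\,\mathbb E[T]+q(1-q)\mu^2, \tag{3}$$

*and*

$$\frac{(1-q)^2}{\lambda}\le\mathbb E[T]\le\frac1\lambda+\frac3{\lambda^2}. \tag{4}$$

*Proof.* The pairs $(U_i,Y_i)$ are independent. Hence, given $(U_1,\dots,U_n)$, the $\tau$ selected responses are independent, each with the law of $Y$ given $U=1$. The estimator is their sample mean, or $0$ if there are none. Its conditional mean is therefore $\mu\mathbb 1\{\tau>0\}$ and its conditional variance is $s^2T$. The laws of total expectation and total variance give (3).

The lower bound in (4) is the Cauchy–Schwarz inequality applied to $1-q=\mathbb E\big[\sqrt{\tau T}\big]$. For the upper bound, note that

$$T\le\frac1{\tau+1}+\frac3{(\tau+1)(\tau+2)}=\int_0^1(1+3t)(1-t)^{\tau}\,dt .$$

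The inequality is trivial for $\tau=0$, and otherwise reduces to $\tau+2\le3\tau$. Since $\mathbb E[(1-t)^\tau]=(1-\alpha t)^n\le e^{-\lambda t}$, we get

$$\mathbb E[T]\le\int_0^\infty(1+3t)e^{-\lambda t}\,dt=\frac1\lambda+\frac3{\lambda^2}.\qquad\square$$

### 2.2 Bias and variance at boundary points

Suppose that $X$ has a density $f$, and let $\rho(t)=\mathbb E[Y^2\mid X=t]$. We use the following conditions, in which derivatives at $0$ are taken from the right.

**A1** On some interval $[0,\delta]$, the function $f$ is $C^1$, $r$ is $C^2$, and $\rho$ is finite and continuous.

**A2** $f(0)>0$.

**A3** $b_n\to0$ and $nb_n\to\infty$.

Conditions (C1)–(C6) of [3] imply these. They also require $f$ and $\rho$ to be $C^2$ and $Y$ to be bounded, which we do not need. Write

$$D=r''(0)+2\,\frac{r'(0)f'(0)}{f(0)},\qquad \sigma_0^2=\rho(0)-r(0)^2 .$$

**Theorem 1.** *Under A1–A3, the estimator (1) satisfies*

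$$\mathbb E[\tilde r_n(x)]-r(x)=\frac{b^2}{2}D\nu-q\,r(x)+o(b^2), \tag{5}$$

$$\operatorname{Var}[\tilde r_n(x)]=\frac{\sigma_0^2}{nb\,\kappa f(0)}+o\Big(\frac1{nb}\Big). \tag{6}$$

*Here $q=\exp\{-(\kappa f(0)+o(1))\,nb\}$. In particular, the term $q\,r(x)$ is $o(b^2)$ if $nb/\log n\to\infty$.*

*Proof.* For $|u|\le c$, the point $x+bu$ lies in $[0,2cb]$, which is contained in $[0,\delta]$ for large $n$. Since $\mathbb P(U=1\mid X,Y)=\varphi((X-x)/b)$, we have $\mathbb E[UY]=\mathbb E[Ur(X)]$ and $\mathbb E[UY^2]=\mathbb E[U\rho(X)]$. For the same reason, for $h$ continuous on $[0,\delta]$,

$$\mathbb E[Uh(X)]=b\kappa\int_{-c}^c h(x+bu)\,f(x+bu)\,\psi(u)\,du. \tag{7}$$

Taking $h=1$, $r$ and $\rho$, and using continuity at $0$, we obtain

$$\alpha\sim b\kappa f(0),\qquad \mu\to r(0),\qquad s^2\to\sigma_0^2 .$$

Thus $\lambda\sim nb\kappa f(0)\to\infty$ and $q\le e^{-\lambda}=o(1/\lambda)$. Now (4) gives $\mathbb E[T]\sim1/\lambda$, and (3) gives (6).

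For the bias, Taylor's formula yields, uniformly in $|u|\le c$,

$$r(x+bu)-r(x)=bu\,r'(x)+\tfrac12b^2u^2r''(0)+o(b^2),\qquad f(x+bu)=f(x)+bu\,f'(0)+o(b).$$

The product of these two expressions is

$$bu\,r'(x)f(x)+\tfrac12b^2u^2f(0)D+o(b^2).$$

The first term integrates to zero against the even function $\psi$. So (7), with $h=r-r(x)$, gives

$$\mu-r(x)=\frac{b\kappa}{\alpha}\Big(\tfrac12b^2f(0)D\nu+o(b^2)\Big)=\tfrac12b^2D\nu+o(b^2).$$

By (3), $\mathbb E[\tilde r_n(x)]-r(x)=(1-q)(\mu-r(x))-q\,r(x)$. Since $q\to0$, this proves (5).

Finally, $\log q=n\log(1-\alpha)\sim-nb\kappa f(0)$. If $nb/\log n\to\infty$, then $q\le n^{-3}$ for large $n$, and $n^{-3}=o(b^2)$. $\square$

The mean squared error $MSE=\mathbb E[(\tilde r_n(x)-r(x))^2]$ needs no extra condition on the bandwidth.

**Corollary 1.** *Under A1–A3,*

$$MSE=\frac{b^4}{4}D^2\nu^2+\frac{\sigma_0^2}{nb\,\kappa f(0)}+o\Big(b^4+\frac1{nb}\Big). \tag{8}$$

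*If $D\ne0$ and $\sigma_0^2>0$, the sum of the two leading terms is minimized by*

$$b_n^*=\Big[\frac{\sigma_0^2}{\kappa f(0)D^2\nu^2}\Big]^{1/5}n^{-1/5},$$

*and for this bandwidth, at the point $x=cb_n^*$,*

$$MSE\sim\frac54\Big[\frac{\sigma_0^8D^2\nu^2}{\kappa^4f(0)^4}\Big]^{1/5}n^{-4/5}.$$

*Proof.* By (5), the squared bias is $\frac14b^4D^2\nu^2+o(b^4)+O(q)$, and $q=o(1/(nb))$. Adding (6) gives (8). Differentiating the leading terms in $b$ gives $b_n^*$, and substitution gives the last formula. $\square$

For $\varphi=\varphi_c$, formula (6) is the variance assertion of [3, Lemma 1]. The last two formulas of Corollary 1 are those of [3, Corollary 3], with the parameter $B'$ of that paper equal to $15c/16$.

## 3 The published bias formula

In this section $\varphi=\varphi_c$. For $0<B'\le15c/16$, put

$$\nu(B')=\int_{-B'}^{B'}u^2\psi(u)\,du.$$

Then $\nu(B')\le\nu$, with equality only for $B'=15c/16$. The bias assertion of [3, Lemma 1] reads

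$$\mathbb E[\tilde r_n(x)]-r(0)=\frac{b^2}{2}D\,\nu(B')+o(b^2). \tag{9}$$

For the usual bandwidths, this holds only in a degenerate case.

**Proposition 1.** *Assume A1–A3 and $nb/\log n\to\infty$, and let $0<B'\le15c/16$. Then (9) holds if and only if $r'(0)=r''(0)=0$.*

*Proof.* We have $r(x)-r(0)=cb\,r'(0)+\frac12c^2b^2r''(0)+o(b^2)$. By Theorem 1, formula (9) is therefore equivalent to

$$cb\,r'(0)+\frac{b^2}{2}\Big[c^2r''(0)+D\big(\nu-\nu(B')\big)\Big]=o(b^2).$$

This forces $r'(0)=0$. In that case $D=r''(0)$, and the bracket equals $r''(0)\,[c^2+\nu-\nu(B')]$. The second factor is positive, so the bracket vanishes exactly when $r''(0)=0$. $\square$

The next two examples show that each of the three changes is necessary. In both, $X$ is standard exponential, which is one of the designs used in [3], and $\varepsilon$ is a symmetric random sign independent of $X$. The responses are bounded, $f$ is positive, and $f$, $r$, $\rho$ are smooth on $[0,\infty)$. Thus the hypotheses of [3] hold.

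**Example 1.** Let $Y=\sin X+\varepsilon$ and $b=n^{-1/5}$. Theorem 1 gives $\mathbb E[\tilde r_n(x)]-r(0)\sim cb$, whereas the right side of (9) is $O(b^2)$. Moreover $D=-2\ne0$. So even after $r(0)$ is replaced by $r(x)$, formula (9) fails for every fixed $B'<15c/16$.

**Example 2.** Let $Y=1+\varepsilon$ and $b=\sqrt{\log n}/n$. Then $r\equiv1$ and $D=0$, and by (3) the bias is exactly $-q$. Here $q=n^{-o(1)}$, so $q/b^2\to\infty$. Hence the term $q\,r(x)$ cannot be omitted from (5) under A3 alone.

These failures can be traced to two steps in [3]. Its equation (10) replaces values at $x$ by values at $0$, with error $o(1)$, inside an expansion whose remainder must be $o(b^2)$. Also, the proof of its Theorem 4 discards a term $O(1/(nb))$, which need not be $o(b^2)$.

## 4 Final remarks

The proof uses only three properties of the thinning function: it is even, it has positive integral, and its window does not cross the endpoint. The variational characterization of $\varphi_c$ plays no part. Since $Y$ need not be bounded, the result also covers the Gaussian errors used in the simulations of [3].

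For $\varphi=\varphi_c$, the estimator depends on $c$ and $b$ only through $x=cb$, and its window is $[x/16,\,31x/16]$. Thus, under A1 and A2, for any sequence $x=x_n>0$ with $x_n\to0$ and $nx_n\to\infty$, Theorem 1 gives

$$\mathbb E[\tilde r_n(x)]-r(x)=\frac{45}{512}Dx^2-q\,r(x)+o(x^2),\qquad \operatorname{Var}[\tilde r_n(x)]=\frac{4\sigma_0^2}{5nxf(0)}+o\Big(\frac1{nx}\Big).$$

The first-order smoothing bias disappears because the window shrinks as $x$ approaches $0$, and the price is a variance of order $1/(nx)$. These expansions make no claim about estimation at $x=0$ itself.
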